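# Surplus topics create exponentially many likelihood maxima in regular topic models with long documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted topic models are hard to reproduce, and the usual explanation is that their likelihood has a vast number of local maxima. Here we prove that it does, for the exact likelihood of latent Dirichlet allocation (LDA), on data drawn from the model and fitted with a fixed number $m\ge1$ of surplus topics. We assume that the true topics are well conditioned and within a constant factor of uniform, that the document length $L$ is a large constant, and that the vocabulary size $N$ is large given $L$. For any number of documents $D\ge C_LN$, with high probability there are at least $(L/\mathrm{polylog}\,L)^{mN/2}$ local maxima. They are separated by barriers that grow linearly with $N$. The surplus topics have weight of order $\sqrt{N/D}$ and can be prescribed: every choice with word probabilities $O(1/N)$ is approximated at a local maximum that fits better than the generative model. For the language test of Lancichinetti et al., in the zero-concentration limit of LDA, we deduce exponentially many local maxima that merge two languages, even when the number of topics is correct.

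---

A topic model summarizes a collection of documents by a few probability distributions over words. In LDA [2] these distributions are estimated by local search on a likelihood, and they are then read as findings about the collection. It therefore matters which distributions can occur at a local maximum, and whether more data remove the spurious ones.

Lancichinetti et al. [1] studied this question on a corpus of languages with disjoint vocabularies. They described models that divide English into two dialects and merge French with Spanish. They counted about $10^{300}$ such models for a vocabulary of 1000 words, and suggested that these are likely to be local maxima. Their calculation compares expected likelihoods, so it does not establish local maximality. Indeed, once the topic weights are fitted, as in asymmetric LDA [3], it shows that the division lowers the expected likelihood.

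Other work has approached the question from several sides. Maximizing the likelihood is NP-hard for worst-case corpora [4], and Gibbs sampling mixes slowly on a particular corpus [5]. Specially arranged Gaussian mixtures have bad local maxima [6], and sampling noise can turn a weak saddle into one [7]. Almost every partition is a fixed point of $k$-means when the noise is high and the dimension far exceeds the sample size [8]. Exponential counts are known for spin glasses [9], and in expectation for spiked tensors and generalized linear models [10, 11]. In the opposite direction, enough data make an empirical landscape as simple as its expectation, provided that the critical points of the latter are nondegenerate [12]; see [13] for sharp results.

We show that one surplus topic is enough to prevent this simplification, however many documents are added. To our knowledge, this is the first exponential lower bound on the number of local maxima of a topic-model likelihood for typical data. It also shows where the maxima are: their surplus topics are dense among all bounded topics.

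## I. Surplus topics can be prescribed

We write $\langle\cdot\rangle$ for the uniform average over the $N$ words or over the $N^L$ documents, and $\|\cdot\|_q$ for the corresponding norms. A *topic* is a function $\phi\ge0$ on words with $\langle\phi\rangle=1$, so word $w$ has probability $\phi(w)/N$. A parameter $\theta$ consists of topics $\phi_k$ and positive numbers $\alpha_k$. A document $x=(x_1,\dots,x_L)$ has density

$$P_\theta(x)=\sum_z\pi_\alpha(z)\prod_{j=1}^L\phi_{z_j}(x_j),\tag{1}$$

where $z$ ranges over sequences of topic labels. We consider two settings.

* **Setting A (LDA).** Here $\pi_\alpha(z)=\prod_k(\alpha_k)_{n_k}/(\sum_k\alpha_k)_L$, where $n_k$ counts the label $k$ in $z$ and $(\cdot)_n$ is the rising factorial. The generative model has $K\ge2$ topics and arbitrary fixed Dirichlet parameters $\alpha^*$.
* **Setting B (one language).** Here the $\alpha_k$ sum to one, and with probability $\alpha_k$ all labels equal $k$. This is the zero-concentration limit of LDA used in [1]. The generative model has $K=1$ topic.

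A family of topics is *$\lambda$-regular* if all its values lie in $[\lambda,1/\lambda]$ and all eigenvalues of its Gram matrix $(\langle\phi_k\phi_l\rangle)$ are at least $\lambda$.

We draw $D$ independent documents $x^1,\dots,x^D$ from the generative model $P_*$, whose topics are $\phi_1^*,\dots,\phi_K^*$. We fit $K+m$ topics, leaving all topics and all $\alpha_k$ free. The log-likelihood, relative to the generative model, is

$$F(\theta)=\sum_{d=1}^D\log\frac{P_\theta(x^d)}{P_*(x^d)} .$$

**Theorem 1.** *In either setting, fix $K,\alpha^*$, $m\ge1$ and $\lambda,\eta\in(0,1)$. There are constants $C,L_0$, and a constant $C_L$ for each $L\ge L_0$, such that the following holds with probability at least $1-e^{-N}$ whenever $N\ge C_L$, $D\ge C_LN$ and the true topics are $\lambda$-regular.*

*For every choice of target topics $\chi_1,\dots,\chi_m$ bounded by $1/\lambda$, the function $F$ has at least*

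$$\big(L/\log^C L\big)^{mN/2}$$

*local maxima with these properties.*

1. *They satisfy $\|\phi_k-\phi_k^*\|_1\le\eta$ for $k\le K$ and $\|\phi_{K+i}-\chi_i\|_1\le\eta$ for $i\le m$.*
2. *Each $\alpha_{K+i}$ equals $\sqrt{N/D}$ up to a factor bounded above and below independently of $N$ and $D$.*
3. *Each has $F\ge N$. Every continuous path between two of them visits a point where $F$ is at least $N$ below its value at both ends.*
4. *Any two differ by at least $L^{-1/2}$ in $\|\cdot\|_1$ in some surplus topic, and are not relabelings of each other.*

The targets may be chosen after seeing the corpus. Thus a light topic can sit at a deep local maximum, and improve on the likelihood of the true model, without bearing any relation to how the documents were written.

The exponent $mN/2$ is optimal at the resolution in property 4. The function $\sqrt\phi$ lies on a unit sphere in dimension $N$, and $\|\phi-\phi'\|_1\le2\|\sqrt\phi-\sqrt{\phi'}\|_2$. A volume bound therefore allows at most $(CL)^{mN/2}$ choices of surplus topics with that property.

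## II. The language test

The maxima in Theorem 1 contain the true topics. The same mechanism also produces maxima that miss some of them.

Consider several languages with disjoint vocabularies of $N$ equiprobable words. Each document consists of $L$ independent words from one language. There are $D$ English documents and at least one document in each other language. We fit the zero-concentration model with free weights.

**Theorem 2.** *Fix $m\ge1$, and let $L,N,D$ satisfy the conditions of Theorem 1 for Setting B. Divide the non-English languages into $G$ nonempty groups, and fit $G+1+m$ topics. With probability at least $1-e^{-N}$, the likelihood has at least $(L/\log^CL)^{mN/2}$ local maxima, distinct up to relabeling, in which each group is merged into one topic and the other $m+1$ topics are dialects of English.*

Taking $m=1$ and merging only French with Spanish gives the true number of topics. This proves, for long documents and large vocabularies, the exponential growth suggested in [1]. The dialects differ from the equally weighted ones considered there, because all but one of ours are light. Taking $m$ larger shows that extra topics do not remove the bad maxima.

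## III. A planting approach

The expected likelihood does not depend on a surplus topic of weight zero, so sampling noise decides where that topic goes. In Setting B with equiprobable words, adding a little of a topic $\psi$ changes the likelihood through the function $\prod_j\psi(x_j)$. Two such functions have inner product $\langle\psi\psi'\rangle^L$, which is the covariance of an $L$-spin glass. Gaussian limits of overfitted likelihoods are classical in fixed dimension [14], but they do not apply when $D$ is proportional to $N$.

We therefore argue directly, in three steps. First, we plant weak surplus topics in the generative model and show that the likelihood of the planted corpus has a local maximum near them. Second, we show that a true corpus resembles a planted one for at least one member of any large batch of well separated candidates. Third, we count the batches.

Transferring a property from a planted model is the method of Achlioptas and Coja-Oghlan [15]. El Alaoui, Montanari and Sellke [16] used it to prove shattering in spherical spin glasses, and their result is the closest in spirit to ours. Our second step combines a second moment with concentration, following Frieze [17].

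The main work is in the first step. Standard bounds on likelihood ratios use deterministic brackets [18]. The natural brackets here have relative width $1/L$ and cost about $\frac12N\log L$ in entropy, which is all the entropy available. We replace them with an unbiased random code of width $L^{-1/2}$, which costs only $O(N\log\log L)$.

## IV. Conclusions

For regular topic models with long documents, a single surplus topic makes the exact likelihood exponentially rough. Additional documents make the spurious topics lighter, but they weaken neither our bound on their number nor our bound on the barriers between them. This supports the practice, advocated in [1], of determining the number of topics and an initial guess by other means before optimizing the likelihood.

The results have limits. The constants are very large, and we make no numerical claim for $L=100$ and $N=1000$. Theorem 1 does not cover sparse or Zipf-distributed true topics, and Theorem 2 keeps the concentration at zero. We also do not estimate how often a particular algorithm ends at these maxima.

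## V. Methods

### A. Conventions

The constants $c,C>0$ may change from line to line and depend only on $K,m,\alpha^*,\lambda,\eta$. The same holds for a constant $\mu\in(0,\lambda]$ fixed in Sec. S5. We set

$$I=AN\log\log L,\qquad\rho=\sqrt{I/D}.$$

The constant $A\ge3000$ is fixed in Sec. S4, and no earlier constant depends on it.

We first take $L$ large and then $C_L$ large, so that $\rho$ and $1/N$ are as small as needed in terms of $L$. We write $o(1)$ for a quantity that these choices make arbitrarily small. Constants in $O_L(\cdot)$ may depend on $L$.

Let $f^{\otimes L}(x)=\prod_jf(x_j)$ and $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. By Cauchy–Schwarz, every statistic $U$ satisfies

$$|\langle(P-P')U\rangle|\le h(P,P')\big(\langle PU^2\rangle^{1/2}+\langle P'U^2\rangle^{1/2}\big).\tag{2}$$

### B. Label weights

Labels $k\le K$ are *core* and the others are *surplus*. We put $\alpha_i^*=0$ for surplus $i$, and $\bar\alpha=\alpha/\sum_k\alpha_k$. The convex hull and the span of the true topics are $\mathcal H$ and $V$.

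A document consists of independent words from $u=\sum_kt_k\phi_k$, where $t$ is Dirichlet in Setting A and a random vertex of the simplex in Setting B. With $\kappa=\sum_k\alpha_k$ in A and $\kappa=0$ in B,

$$\mathbb Et_k=\bar\alpha_k,\qquad\mathbb Et_kt_l=\frac{\bar\alpha_k\delta_{kl}+\kappa\bar\alpha_k\bar\alpha_l}{1+\kappa}.\tag{3}$$

Write $\pi_\alpha(z)=\omega_\alpha(z)\prod_i\alpha_i$, with the product over the distinct surplus labels in $z$. The factor $\omega_\alpha$ extends continuously to $\alpha^*$, where we call it $\omega_*$. We use four facts.

* **(W1)** If $\alpha=\alpha^*+O(\rho)$, then $\omega_\alpha(z)=\omega_*(z)e^{O(L\rho)}$.
* **(W2)** A surplus label $i$ occurs with probability at most $L\bar\alpha_i$, and $\omega_*(i,\dots,i)\ge L^{-C}$.
* **(W3)** Given that the first $d$ labels are core, the first $d$ words follow the model with the surplus topics deleted.
* **(W4)** $P_*\ge L^{-C}u^{\otimes L}$ for every $u\in\mathcal H$.

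The first three follow from the formula for $\pi_\alpha$. The fourth is familiar from universal portfolios [19]. It holds because each vector of core label counts has probability at least $L^{-C}$, and all arrangements of given counts are equally likely.

### C. Two quoted inequalities

The Donsker–Varadhan inequality states that $\mathbb E_\nu\log\Lambda\le\mathrm{KL}(\nu\|\Pi)+\log\mathbb E_\Pi\Lambda$ for probability measures $\nu,\Pi$ and $\Lambda>0$.

We also use Talagrand's inequality in the form of Klein and Rio [20, Theorems 1.1 and 1.2]. Let $Z=\max_a\sum_d\xi_a(x^d)$, for independent $x^d$ and finitely many centered functions with $|\xi_a|\le1$. Put $v=2\mathbb EZ+\max_a\mathrm{Var}\sum_d\xi_a(x^d)$. Then

$$\Pr(|Z-\mathbb EZ|\ge y)\le2\exp\big(-y^2/(2v+3y)\big).\tag{4}$$

# Supplementary Information

## Outline

* Sec. S1 constructs the planted models.
* Sec. S2 locates the parameters whose document law is close to a planted one.
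* Sec. S3 gives a random code for these parameters.
* Sec. S4 shows that a planted corpus has a likelihood barrier around them.
* Sec. S5 transfers the barriers to the true corpus and proves Theorem 1.
* Sec. S6 proves Theorem 2.

## S1. Planted models

### A. A norm on topics

For a nonzero function $\phi\ge0$, let

$$\|\phi\|_\circ^2=\min_{u\in\mathcal H}\langle\phi^2/u\rangle,$$

with minimizer $u_\phi$. Put $f_\phi=\phi/(u_\phi\|\phi\|_\circ)$ and $\sigma_\phi=f_\phi\sqrt{u_\phi}$, so that $\|\sigma_\phi\|_2=1$.

Call $f\ge0$ a *test* if $\langle vf^2\rangle\le1$ for all $v\in\mathcal H$. First-order optimality of $u_\phi$ says that $f_\phi$ is a test. By Cauchy–Schwarz, $\|\phi\|_\circ$ is then the maximum of $\langle\phi f\rangle$ over tests, attained at $f_\phi$. In particular it is convex, is at least $\langle\phi\rangle$, and equals one on $\mathcal H$.

For functions of documents, let $\|S\|_*^2=\langle S^2/P_*\rangle$. Every test satisfies $\langle P_*(f^2)^{\otimes L}\rangle\le1$. This and (W4) give

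$$\|\phi\|_\circ^L\le\|\phi^{\otimes L}\|_*\le L^C\|\phi\|_\circ^L.\tag{S1}$$

**Lemma 1.** *Let $\psi$ be a topic with values in $[\mu,1/\mu]$. Let $0\le\phi\le T$ for a constant $T$, with $\langle\phi\rangle\ge\frac12$. Then $\|\phi/\langle\phi\rangle-\psi\|_1\le C\|\sigma_\phi-\sigma_\psi\|_2$.*

*Proof.* Put $u=u_\phi$ and $v=u_\psi$. Optimality gives $\langle\sigma_\phi^2(v/u-1)\rangle\le0$ and $\langle\sigma_\psi^2(u/v-1)\rangle\le0$. Hence

$$c\|u-v\|_2^2\le\Big\langle\sigma_\psi^2\Big(\frac uv+\frac vu-2\Big)\Big\rangle\le\Big\langle(\sigma_\psi^2-\sigma_\phi^2)\Big(\frac vu-1\Big)\Big\rangle\le C\|\sigma_\phi-\sigma_\psi\|_2\|u-v\|_2 .$$

So $\sigma_\phi\sqrt u$ and $\sigma_\psi\sqrt v$ differ by at most $C\|\sigma_\phi-\sigma_\psi\|_2$ in $\|\cdot\|_2$. They are multiples of $\phi$ and $\psi$, and the second has mean at least $c$. Normalizing proves the claim. ∎

### B. Scores

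A tuple $a=(\psi_i)$ of $m$ topics, indexed by the surplus labels, is *admissible* if together with the true topics it forms a $\mu$-regular family. Distinct members of such a family are at least $2\mu^2$ apart in $\|\cdot\|_1$. Each $\psi=\psi_i$ satisfies

$$\|\psi\|_\circ^2=1+\min_{u\in\mathcal H}\langle(\psi-u)^2/u\rangle\ge1+\mu^2 .$$

Let $S_\psi=\sum_z\omega_*(z)\prod_j\phi_{z_j}(x_j)$, summed over the $z$ in which $i$ occurs and is the only surplus label. Here the core topics are the true ones and $\phi_i=\psi$. By (W2), the total weight is at most $CL$, and $S_\psi\ge L^{-C}\psi^{\otimes L}$.

Consider the terms with label counts $(n_k)$, with $\ell$ core labels in total. Independent labels with probabilities $n_k/L$ produce these counts with probability at least $L^{-C}$. So these terms sum to at most $L^C(\sum_kn_k\phi_k/L)^{\otimes L}$. By (S1) and convexity, the sum has norm at most $L^C\|\psi\|_\circ^Le^{-c\ell}$. Therefore

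$$L^{-C}\|\psi\|_\circ^L\le\|S_\psi\|_*\le L^C\|\psi\|_\circ^L .$$

For a large constant $C_1$, the part $S'_\psi$ with $\ell\le C_1\log L$ satisfies $\|S_\psi-S'_\psi\|_*\le\|S_\psi\|_*/L$. It also satisfies $S'_\psi\le L^C\psi^{\otimes L}$, because $\phi_k^*\le\psi/\mu^2$.

Define the *score* $s_\psi=S'_\psi/(P_*\|S_\psi\|_*)$. Changing one word changes $s_\psi$ by at most a constant factor, and

$$\langle P_*s_\psi^2\rangle=1+o(1),\qquad\langle P_*s_\psi\rangle\le e^{-cL},\qquad s_\psi\le L^C(\sigma_\psi/\sqrt u)^{\otimes L}\quad(u\in\mathcal H).\tag{S2}$$

The last bound uses the geometric mean of (W4) for $u$ and for $u_\psi$. For $u=u_\psi$ it reads $s_\psi\le L^Cf_\psi^{\otimes L}$.

Let $\psi'$ belong to the same or another admissible tuple. Taking $u=u_{\psi'}$ and applying Lemma 1 gives

$$0\le\langle P_*s_\psi s_{\psi'}\rangle\le L^C\langle\sigma_\psi\sigma_{\psi'}\rangle^L\le L^Ce^{-cL\|\psi-\psi'\|_1^2}.\tag{S3}$$

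### C. The planted parameter

The parameter $\theta_a$ has the true core topics, the surplus topics $\psi_i$, and

$$\alpha_i=\rho/\|S_{\psi_i}\|_*\le\rho e^{-cL}.$$

Its core $\alpha_k$ are the true ones in Setting A. In Setting B, $\alpha_1$ is the remaining weight.

Write $Q_a=P_{\theta_a}=P_*(1+q_a)$. By (W1)–(W3),

$$Q_a=\big(1-O(L\rho e^{-cL})\big)P_*+\sum_i\alpha_iS_{\psi_i}+O_L(\rho^2).$$

Consequently

$$\|q_a\|_\infty=O_L(\rho),\qquad\Big\langle P_*\Big(q_a-\rho\sum_is_{\psi_i}\Big)^2\Big\rangle=o(\rho^2),\qquad\langle P_*q_a^2\rangle=(m+o(1))\rho^2 .\tag{S4}$$

## S2. The shape of a well

Fix an admissible $a$, and write $Q=Q_a$. For a small constant $c_0$, consider the compact box of parameters whose topics are within $c_0$ of those of $\theta_a$ in $\|\cdot\|_1$, and with $|\alpha_k-\alpha_k^*|\le c_0$ for all $k$. We allow surplus $\alpha_i=0$ here. The *well* $W_a$ is the part of this box where $h(P_\theta,Q)\le\rho/10$. Its *rim* is the part where equality holds.

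Write $P_\theta=M+R$, where $M$ collects the terms of (1) with no surplus label. At a document $x$, put

$$\Psi(y)=\frac{y^2}{Q(x)+y}\qquad(y\ge0).$$

This function is increasing, convex and 1-Lipschitz. It satisfies $\Psi(ty)\le\max(t,t^2)\Psi(y)$, and hence $\Psi(y+y')\le2\Psi(y)+2\Psi(y')$.

**Lemma 2.** *Every $\theta\in W_a$ has the following properties.*

1. *$\alpha=\alpha^*+O(\rho)$, and $\|\phi_k-\phi_k^*\|_1\le C\rho$ for core $k$.*
2. *For surplus $i$, we have $\rho/O_L(1)\le\alpha_i\le\rho e^{-cL}$ and $\|\phi_i-\psi_i\|_1\le C\sqrt{\log L/L}$.*
3. *For core $k$, some topic $\bar\phi_k\in V$ satisfies $\|\bar\phi_k-\phi_k^*\|_\infty\le C\rho$ and $h(\phi_k,\bar\phi_k)\le C\rho/\sqrt L$.*
4. *$\langle\Psi(R)\rangle\le C\rho^2$.*

In particular, the well avoids the boundary of the box. The well minus its rim is therefore open in the parameter space.

*Proof.* By (S4), $h(P_\theta,P_*)\le C\rho$. By (2), the mean of a bounded statistic differs by $O(\rho)$ between these two laws.

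*Part 1.* Regularity provides bounded functions $g_1,\dots,g_{K+m}$ dual to the topics of $\theta_a$. The matrix $(\langle g_l\phi_k\rangle)$ is within $Cc_0$ of the identity. For surplus $i$, the statistic $g_i(x_1)g_i(x_2)$ has mean zero under $P_*$. By (3), its mean under $P_\theta$ is at least $c\alpha_i$. So $\alpha_i\le C\rho$.

By (W3), we may now delete the surplus topics when computing the law of a bounded number of words, with error $O(\rho)$. In Setting B, the law of the first word completes Part 1.

In Setting A, let $\Gamma=(\langle g_l\phi_k\rangle)_{l,k\le K}$, and let $t$ be Dirichlet with the core parameters. The moments of $\Gamma t$ are the means of the statistics $\prod_jg_{l_j}(x_j)$. Up to any fixed degree, they are within $C\rho$ of their values at $(\mathrm{Id},\alpha^*)$. At that point, the derivative of $\log\mathbb E\prod_l(\Gamma t)_l^{n_l}$ in the direction $(\dot\Gamma,\dot\alpha)$ is

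$$\sum_{l:n_l\ge1}n_l\Big(\dot\Gamma_{ll}+\sum_{k\ne l}\dot\Gamma_{lk}\frac{\alpha_k^*+n_k}{\alpha_l^*+n_l-1}\Big)+\sum_k\sum_{0\le j<n_k}\frac{\dot\alpha_k}{\alpha_k^*+j}-\sum_{0\le j<\sum_ln_l}\frac{\sum_k\dot\alpha_k}{\sum_k\alpha_k^*+j}.$$

Suppose that this vanishes for every $n$, and let $n_k\to\infty$ with the other counts zero. The linear term gives $\dot\Gamma_{kk}=0$, and the logarithmic term gives $\dot\alpha_k=\sum_l\dot\alpha_l$. Since $K\ge2$, we get $\dot\alpha=0$. Taking $n_l=1$ and $n_k\to\infty$ then gives $\dot\Gamma_{lk}=0$.

The directions form a finite-dimensional space, so finitely many moments already have an injective differential. For small $c_0$ it follows that $\Gamma=\mathrm{Id}+O(\rho)$ and $\alpha=\alpha^*+O(\rho)$.

Finally, for $|f|\le1$, the means of the statistics $f(x_1)g_l(x_2)$ form the vector $\Gamma\,\mathbb E[tt^\top]\,(\langle f\phi_k\rangle)_k$. The matrix here is within $C\rho$ of a fixed invertible one. Thus $\langle f(\phi_k-\phi_k^*)\rangle=O(\rho)$, uniformly in $f$.

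*Part 2.* Let $f$ be a test bounded by a constant. The second moment of $f^{\otimes L}$ is at most $1$ under $P_*$ and at most $1+O_L(\rho)$ under $P_\theta$. So (2) gives $\langle(P_\theta-P_*)f^{\otimes L}\rangle\le C\rho$. Since $\langle\phi_k^*f\rangle\le1$, Part 1 and (W1) give $|\langle(M-P_*)f^{\otimes L}\rangle|\le CL\rho$. Keeping only the term $z=(j,\dots,j)$ of $R$, we find

$$\alpha_j\langle\phi_jf\rangle^L\le L^C\rho\qquad\text{for every surplus }j.\tag{S5}$$

For $f=f_{\psi_j}$ we have $\langle\phi_jf\rangle\ge\|\psi_j\|_\circ-Cc_0\ge1+c$. Hence $\alpha_j\le\rho e^{-cL}$.

We next prove a matching lower bound. Fix a surplus $i$, and put $\psi=\psi_i$ and $s=s_\psi$. By (S2)–(S4), $\langle(Q-P_*)s\rangle=(1+o(1))\rho$. Since $s=O_L(1)$, its second moments under $Q$ and $P_\theta$ are $1+o(1)$. So (2) yields

$$\langle(P_\theta-P_*)s\rangle\ge(0.8-o(1))\rho .$$

In $\langle Ms\rangle$, replace the core topics by the true ones, one position at a time. One word changes $s$ by a bounded factor, so each replacement costs a factor $1+O(\rho)$. With (W1) and (S2), this gives $\langle(M-P_*)s\rangle\le CL\rho e^{-cL}$. Terms with two distinct surplus labels contribute $O_L(\rho^2)$. Therefore, for some $j$, the sum $R_j$ of the terms whose only surplus label is $j$ satisfies

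$$\langle R_js\rangle\ge\rho/(2m).\tag{S6}$$

In particular, $\alpha_j\ge\rho/O_L(1)$.

By (S2), the terms of $R_j$ with $\ell$ core labels contribute at most $L^C\alpha_j\langle\phi_jf_\psi\rangle^{L-\ell}$ to (S6). As $\alpha_j\le\rho e^{-cL}$, this forces $\langle\phi_jf_\psi\rangle\ge1+c$. By (S5), the terms with $\ell>C_2\log L$ then contribute at most $\rho/(4m)$, for a large constant $C_2$.

Let $\varphi=\min(\phi_j,T)$ for a large constant $T$, so that $\langle\varphi\rangle\ge1-c_0$. Put $f'=\sigma_\psi/\sqrt{u_\varphi}$. It satisfies $c\le f'\le C$, with bounds independent of $T$. On the remaining terms we use $s\le L^Cf'^{\otimes L}$, and obtain $\rho\le L^C\alpha_j\langle\phi_jf'\rangle^L$. Comparing with (S5) for $f=f_\varphi$ gives

$$\langle\phi_j(f_\varphi-f')\rangle\le C\log L/L .$$

We have $\|\varphi\|_\circ^2\le T/\mu$. So wherever $\phi_j>T$, we have $f_\varphi\ge c\sqrt T\ge f'+1$. Also $\langle\varphi(f_\varphi-f')\rangle=\frac12\|\varphi\|_\circ\|\sigma_\varphi-\sigma_\psi\|_2^2$. Therefore

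$$\|\phi_j-\varphi\|_1+\tfrac14\|\sigma_\varphi-\sigma_\psi\|_2^2\le C\log L/L .$$

Lemma 1 gives $\|\phi_j-\psi_i\|_1\le C\sqrt{\log L/L}$. Taking $c_0<\mu^2$ forces $j=i$.

*Part 3.* Put $p=1+\sum_k\bar\alpha_k\phi_k$. Take any $f$ orthogonal to $V$ with $\langle pf^2\rangle\le1$, and let $y=\max_k\bar\alpha_k|\langle f\phi_k\rangle|$, attained at $k=l$.

Inverting the matrix $(\langle g_l\phi_k\rangle)$ gives bounded functions $\tilde g_l$ dual to the topics of $\theta$. Define

$$g=(1+\kappa)\tilde g_l-\kappa\bar\alpha_l,\qquad U=\frac1{L(L-1)}\sum_{j\ne j'}f(x_j)g(x_{j'}).$$

Given the word distribution $u$ of the document, $U$ has mean $\langle fu\rangle\langle gu\rangle$ and variance at most $C\langle uf^2\rangle/L$. Under $P_*$, it therefore has mean zero and second moment at most $C/L$. Under $P_\theta$, its mean has absolute value $y$, by (3). Its second moment is at most

$$C/L+C\sum_k\bar\alpha_k\langle f\phi_k\rangle^2\le C/L+O_L(y^2/\rho).$$

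Now (2) gives $y\le C\rho/\sqrt L+O_L(\sqrt\rho)\,y$, so $y\le C\rho/\sqrt L$. By Hilbert space duality, there are $v_k\in V$ with

$$\langle(\bar\alpha_k\phi_k-v_k)^2/p\rangle\le C\rho^2/L\qquad\text{for all }k.\tag{S7}$$

Since $\langle p\rangle=2$, we get $\|\bar\alpha_k\phi_k-v_k\|_1\le C\rho/\sqrt L$. The dual functions show that $\|v\|_\infty\le C\|v\|_1$ on $V$. So all $v_k$ are bounded. For core $k$, the topic $\bar\phi_k=v_k/\langle v_k\rangle$ is uniformly within $C\rho$ of $\phi_k^*$ and within $C\rho/\sqrt L$ of $v_k/\bar\alpha_k$.

We claim that, pointwise,

$$\Big(\sqrt{\phi_k}-\sqrt{\bar\phi_k}\Big)^2\le C\sum_l(\bar\alpha_l\phi_l-v_l)^2/p+C\rho^2/L .$$

Where $p$ is below a large constant, this follows from $\bar\phi_k\ge\mu/2$. Elsewhere the left side is at most $Cp$, and some $l$ has $\bar\alpha_l\phi_l-v_l\ge cp$. Averaging and using (S7) proves Part 3.

*Part 4.* Let $\bar M$ be $M$ with each $\phi_k$ replaced by $\bar\phi_k$. Then $\bar M=P_*e^{O(L\rho)}$. Since $h^2$ is jointly convex and subadditive over products, $h(M,\bar M)\le C\rho$.

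It follows that $H=\sqrt{P_\theta}-\sqrt M\ge0$ is at most $CL\rho\sqrt M$ plus a function of $\|\cdot\|_2$-norm at most $C\rho$. Moreover $\langle H\sqrt M\rangle\le\langle R\rangle\le CL\rho e^{-cL}$. Thus $\|H\|_2^2\le C\rho\|H\|_2+\rho^2$, and $\|H\|_2\le C\rho$.

Finally, $R\le2H\sqrt Q+2H|\sqrt{P_\theta}-\sqrt Q|$. Since $\Psi(y)\le\min(y^2/Q,y)$, we get $\Psi(R)\le8H^2+4H|\sqrt{P_\theta}-\sqrt Q|$. Cauchy–Schwarz finishes the proof. ∎

## S3. A random code for the well

Let $\nu(x)$ be the sum of the squared word counts of $x$, so $L\le\nu(x)\le L^2$.

**Lemma 3.** *Fix a small constant $\delta>0$ and an admissible $a$. There is a space of codes, each determining a function $\tilde P\ge Q$ on documents, with a reference probability measure $\Pi$. To each $\theta\in W_a$ we can attach a random code such that:*

1. *$\mathbb E\log\tilde P\ge\log(Q+P_\theta)$ at every document;*
2. *$\mathbb E\tilde P\le(1+b)(Q+P_\theta)+\mathcal E$, where $b=2\delta^2\rho^2\nu/L$, $\mathcal E\ge0$ and $\langle\mathcal E\rangle\le(C\delta^2+o(1))\rho^2$, with $C$ independent of $\delta$;*
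3. *the law of the code has relative entropy at most $C_\delta N\log\log L$ with respect to $\Pi$.*

*Proof.* First raise every core entry $\phi_k(w)$ that is below $\rho^3$ to $\rho^3$, without renormalizing. This adds to $P_\theta$ a nonnegative function of mean $o(\rho^2)$, which we absorb in $\mathcal E$. The bound $\langle\Psi(R)\rangle\le C\rho^2$ survives because $\Psi$ is Lipschitz. We keep the notation $M,R$ for the raised sums.

Call a word *large* if some topic exceeds $2/\mu$ there. Call it *ordinary* if all topics lie in $[\mu/2,2/\mu]$ there. By Lemma 2, all but a fraction $C\sqrt{\log L/L}$ of the words are ordinary. Call a surplus entry $\phi_i(w)$ *tiny* if it is below $\beta=L^{-2}$.

*Construction.* Each term of (1) is a product of a weight $\omega_\alpha(z)$, some surplus $\alpha_i$, and powers $y^n$ of distinct entries $y=\phi_k(w)$. Noise of width $\tau$ means a variable $\xi$ uniform on $[-\tau,\tau]$. We randomize each of these quantities independently, using the same draw in all terms and all documents.

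* **Stage 1.** Multiply each core entry by $e^\xi$ with width $\delta\rho/\sqrt L$. Multiply each nonzero $\omega_\alpha(z)$ by $e^\xi$ with width $\delta\rho$.
* **Stage 2.** For each surplus entry that is not tiny, replace $y^n$ by $(ye^\xi)^n/\mathbb Ee^{n\xi}$. The width is $\delta/L$ on large words and $\delta/\sqrt L$ elsewhere. Treat each surplus $\alpha_i$ in the same way, with width $\delta$.
* **Stage 3.** For each tiny entry, draw $J\in\{0,\dots,L\}$ with $\Pr(J\ge n)=(y/\beta)^n$. Replace $y^n$ by $\beta^n\mathbf 1\{J\ge n\}$.

Stages 2 and 3 preserve the mean of every term exactly, including terms with repeated words.

Let $R^+$ and $R^-$ be $R$ with all tiny entries set to $\beta$ and to $0$, respectively, and let $\Delta=R^+-R^-$. Hats denote values after randomization. Call a document *simple* if only large words are repeated in it. Define

$$\tilde P=Q+\hat M+\hat R+\zeta\,\Psi(\hat R^+)+2\Psi(\hat\Delta),$$

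where $\zeta=C\delta^2$ on simple documents and $\zeta=O_L(1)$ on the others, with constants chosen below.

The code records the large words, the positions of the tiny entries, the variables $J$, and all noisy values $ye^\xi$. These data determine $\tilde P$.

*Property 1.* We undo the stages in reverse order. For Stage 3, we claim that if $B\ge Q$ and $X$ is random in $[0,\Delta]$, then

$$\mathbb E\log\big(B+X+2\Psi(\Delta)\big)\ge\log(B+\mathbb EX).\tag{S8}$$

If $\Delta\ge Q$, this holds because $2\Psi(\Delta)\ge\Delta$. Otherwise $2\Psi(\Delta)\ge\Delta^2/B$, which raises the logarithm by at least $\Delta^2/(3B^2)$. The Jensen gap is at most $\Delta^2/(8B^2)$, so (S8) follows. We apply it, given the first two stages, to $X=\hat R-\hat R^-\in[0,\hat\Delta]$.

Stage 2 multiplies any fixed sum of terms by a variable $Y$ of mean one. This $Y$ is a convex combination of variables $e^Z/\mathbb Ee^Z$, where $Z$ is a linear combination of the noises. On a simple document, $Z$ is symmetric and sub-Gaussian with variance proxy at most $(m+2)\delta^2$. By convexity, $\mathbb EY^2$ and $\mathbb EY^{-1}$ are then at most $1+C\delta^2$. Hence

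$$\mathbb E\frac{(Y-1)^2}{\min(1,Y)}\le C\delta^2,\qquad\mathbb E\min(1,Y)^2\ge\tfrac12 .$$

On every document, $Y$ and $1/Y$ are $O_L(1)$.

Let $B\ge Q$, $y\ge0$ and $t=y/(B+y)$. The inequality $\log(1+s)\ge s-s^2/(1+s)$ gives

$$\mathbb E\log\frac{B+yY}{B+y}\ge-t^2\,\mathbb E\frac{(Y-1)^2}{\min(1,Y)} .$$

Also $\Psi(yY)/(B+yY)\ge t^2\min(1,Y)^2$. So adding $\zeta\Psi(yY)$ raises the expected logarithm by at least $t^2\log(1+\zeta)\,\mathbb E\min(1,Y)^2$. For $\zeta$ of the stated size this outweighs the loss, and

$$\mathbb E\log\big(B+yY+\zeta\Psi(yY)\big)\ge\log(B+y).\tag{S9}$$

We apply (S9), given Stage 1, with $B=Q+\hat M$ and $y$ the current value of $R$. Note that $yY\le\hat R^+$.

Finally, $\log(Q+M+R)$ is convex in the noises of Stage 1, because it is the logarithm of a sum of exponentials. Jensen's inequality completes property 1.

*Property 2.* Stage 1 multiplies the mean of a term by at most $\exp(\delta^2\rho^2(\nu/L+1)/2)\le1+b$. It never multiplies a term by more than $2$. Using $\Psi(Yy)\le(Y+Y^2)\Psi(y)$, the two corrections in $\tilde P$ have expectation at most

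$$C\delta^2\Psi(R^+)+C\Psi(\Delta)+O_L(1)\Psi(R^+)\mathbf 1\{x\text{ is not simple}\}.\tag{S10}$$

Let $x^{j\to v}$ be $x$ with its $j$th word replaced by an ordinary word $v$. This replacement changes $Q$ by a bounded factor. Every term of $\Delta$ uses a tiny entry, so

$$\Delta(x)\le\frac{2\beta}\mu\sum_jR^+(x^{j\to v}).$$

We apply the convex function $\Psi$ and average over $x$ and ordinary $v$. At least half of the words are ordinary, so $\langle\Psi(\Delta)\rangle\le C\beta L\langle\Psi(R^+)\rangle$. Since $R^+\le R+\Delta$, it follows that

$$\langle\Psi(R^+)\rangle\le C\rho^2,\qquad\langle\Psi(\Delta)\rangle\le C\rho^2/L .$$

If $x_j$ is not large, then $R^+(x)\le CR^+(x^{j\to v})$. So the documents in which $x_j=x_{j'}$ is not large carry at most a fraction $C/N$ of $\langle\Psi(R^+)\rangle$. Summing over pairs $j\ne j'$, the last term of (S10) has mean $O_L(\rho^2/N)$. This proves property 2.

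*Property 3.* We give each noisy quantity an anchor $y^\circ$. The anchors are $\psi_i(w)$ for surplus entries, $\rho$ for the $\alpha_i$, and $\omega_*(z)$ for the weights.

For a core topic, fix a $\rho/\sqrt L$-net, in the uniform norm, of the ball of radius $C\rho$ around $\phi_k^*$ in $V$. It has $O_L(1)$ points. The anchor is a net point nearest to $\bar\phi_k$, and the code also records it.

Under $\Pi$, the net points, the large words, the tiny positions and the variables $J$ are chosen uniformly. Given these, the logarithms $s$ of the noisy values are independent, with densities

$$(2\tau)^{-1}\big(1+|s-\log y^\circ|/\tau\big)^{-2},$$

where $\tau$ is the corresponding width.

The discrete choices cost at most $CN$ in relative entropy, since there are at most $CN\sqrt{\log L/L}$ variables $J$. A noisy value costs at most

$$2\log\big(2+|\log(y/y^\circ)|/\tau\big).$$

We sum this over three classes.

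* The weights and the $\alpha_i$ cost $O_L(1)$, by (W1) and Lemma 2.
* Core entries with $y\ge y^\circ/2$ satisfy $|\log(y/y^\circ)|\le C|y-y^\circ|$. The average of $|y-y^\circ|$ is at most $C\rho/\sqrt L$, so by concavity they cost $C_\delta N$. There are at most $C\rho N$ other core entries, each costing at most $C_\delta\log(L/\rho)$.
* Surplus entries with $y\ge\beta$ satisfy $|\log(y/y^\circ)|\le C|y-y^\circ|\log L$. By Lemma 2 and concavity, they cost $C_\delta N\log\log L$ at width $\delta/\sqrt L$. The finer width on large words adds at most $\log L$ per entry, and $o(N)$ in total. ∎

## S4. A barrier for the planted corpus

Say that $a$ *has a barrier* if $F\le F(\theta_a)-I/3000$ on the whole rim of $W_a$.

**Lemma 4.** *If $A$ is large and the documents are drawn from $Q_a$, then $a$ has a barrier with probability at least $1-e^{-I/12000}$.*

The proof uses two standard devices: passing to the average of two densities [21], and a change of measure over codes [22].

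*Proof.* For each code, put

$$\Lambda=\prod_d\frac{\sqrt{\tilde P(x^d)/(2Q(x^d))}}{\big\langle\sqrt{Q\tilde P/2}\big\rangle}.$$

This has mean one over the corpus. By Markov's inequality, $\mathbb E_\Pi\Lambda\le e^{I/12000}$ with the stated probability. We work on this event.

Take $\theta$ on the rim, and put $\bar P=(P_\theta+Q)/2$. Pointwise, $|\sqrt{\bar P}-\sqrt Q|\ge\frac14|\sqrt{P_\theta}-\sqrt Q|$. Hence $\langle\sqrt{Q\bar P}\rangle\le1-\rho^2/3200$.

We have $\nu=L$ outside a set of $Q$-probability $O_L(1/N)$, so $\langle Qb^2\rangle^{1/2}\le3\delta^2\rho^2$. Lemma 3 and $\bar P\ge Q/2$ now give

$$\mathbb E\big\langle\sqrt{Q\tilde P/2}\big\rangle\le\big\langle\sqrt{Q\bar P}\big\rangle+\langle Qb^2\rangle^{1/2}+\langle\mathcal E\rangle\le1-\frac{\rho^2}{4000},$$

once $\delta$ is fixed small enough.

Choose $A$ so that the relative entropy in Lemma 3 is at most $I/12000$. Since $\bar P\ge\sqrt{P_\theta Q}$, property 1 of Lemma 3 and the Donsker–Varadhan inequality give

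$$\tfrac14\big(F(\theta)-F(\theta_a)\big)\le\tfrac12\sum_d\mathbb E\log\frac{\tilde P(x^d)}{2Q(x^d)}\le-\frac I{4000}+\frac{2I}{12000}=-\frac I{12000}.\qquad∎$$

## S5. Wells in the true corpus

### A. One well in each batch

Let $\gamma=10^{-5}$ and $r=C_3\sqrt{\log L/L}$. Choose $C_3$ so that (S3) is at most $1/L$ at distance $r$, and so that the distance bound in Lemma 2(2) is at most $r/4$.

A *batch* is a set of $n_B=\lceil e^{(m/2+\gamma)I}\rceil$ admissible tuples whose $mn_B$ topics are pairwise at least $r$ apart in $\|\cdot\|_1$. A tuple $a$ is *good* if it has a barrier and $F_a:=F(\theta_a)\ge(m/2-5\gamma)I$.

**Lemma 5.** *Under $P_*$, a batch contains a good tuple with probability at least $1-Ce^{-cI}$.*

*Proof.* By (S4), $F_a$ has mean $-(m/2+o(1))I$ under $P_*$ and mean $(m/2+o(1))I$ under $Q_a$. Its variance is $O(I)$ under both. Let

$$X=\sum_ae^{F_a}\mathbf 1\{|F_a-mI/2|\le\gamma I\}.$$

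The factor $e^{F_a}$ is the likelihood ratio of the planted corpus. So Chebyshev's inequality under $Q_a$ gives $\mathbb EX\ge n_B/2$. For $a\ne a'$, (S3) and (S4) give

$$\mathbb Ee^{F_a+F_{a'}}=(1+\langle P_*q_aq_{a'}\rangle)^D\le e^{o(I)}.$$

Hence $\mathbb EX^2\le n_Be^{(m/2+\gamma)I}+n_B^2e^{o(I)}$, and $\Pr(X>0)\ge e^{-o(I)}$.

Put $Z=\max_a(F_a-\mathbb EF_a)$. We have shown that $Z\ge(m-2\gamma)I$ with probability at least $e^{-o(I)}$. Since $\mathbb Ee^{F_a}=1$, we also have $\mathbb EZ\le\log n_B+CI\le CI$. The summands are $O_L(\rho)$, so (4) gives

$$\Pr(|Z-\mathbb EZ|\ge\gamma I)\le2e^{-cI}.$$

The upper tail forces $\mathbb EZ\ge(m-3\gamma)I$. The lower tail then gives $\max_aF_a\ge(m/2-5\gamma)I$ with probability at least $1-2e^{-cI}$.

By a change of measure and Lemma 4, the probability that some $a$ reaches this level without a barrier is at most

$$n_B\,e^{-(m/2-5\gamma)I}\,e^{-I/12000}\le2e^{(6\gamma-1/12000)I}\le2e^{-cI}.\qquad∎$$

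### B. Proof of Theorem 1

*Moving the targets.* First fix the targets $\chi_i$. For large $N$, centered vectors of random signs provide functions $e_i$ with $|e_i|\le2$, $\langle e_i\rangle=0$ and $\langle e_i^2\rangle=1+o(1)$. They can be chosen to have inner products $o(1)$ with each other, with the targets and with the true topics. With $\epsilon=\eta/8$, put

$$\psi_i^0=(1-\epsilon)\chi_i+\epsilon(1+e_i/4).$$

This topic is within $\eta/4$ of $\chi_i$ and has values in $[\epsilon/2,2/\lambda]$. For a unit coefficient vector $(y,y')$,

$$\Big\|\sum_ky_k\phi_k^*+\sum_iy'_i\psi_i^0\Big\|_2^2\ge\big(\sqrt\lambda\,|y|-C|y'|\big)_+^2+\frac{\epsilon^2|y'|^2}{16}-o(1)\ge c .$$

So there are constants $\mu>0$ and $0<c_1\le\eta/4$, independent of the targets, such that every tuple uniformly within $c_1$ of $(\psi_i^0)$ is admissible.

*Forming batches.* Consider the vectors in $(r\mathbb Z\cap[-c_1/2,c_1/2])^N$. Their means take $O(N/r)$ values. Keep the vectors with the most common mean, and subtract that mean. Each has at most $C^N$ others within distance $r$. Greedy selection therefore gives $n\ge(c/r)^N$ vectors $v_s$ of mean zero, indexed by $s\in\mathbb Z_n$ and pairwise at least $r$ apart.

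The tuples $(\psi_i^0+v_{s_i})_i$ are admissible and are indexed by $\mathbb Z_n^m$. Partition this group into cosets of its diagonal. Within a coset, distinct tuples are at least $r$ apart in every coordinate. Topics in different coordinates are at least $2\mu^2$ apart, by regularity. Since $n_B\le(\log L)^{CN}\le n$, the cosets contain at least $n^m/(2n_B)$ disjoint batches.

By Lemma 5 and Markov's inequality, at least half of these batches contain a good tuple, with probability at least $1-Ce^{-cI}$. The number of good tuples is then at least

$$\frac{n^m}{4n_B}\ge\big(L/\log^CL\big)^{mN/2}.$$

*From good tuples to maxima.* For a good $a$, the continuous function $e^F$ attains its maximum over the compact set $W_a$. At this point $F\ge F_a\ge N$, so the point is off the rim. By Lemma 2, it is a local maximum in the full parameter space, and it has property 2.

The wells of distinct tuples are disjoint, since their points differ by at least $r/2$ in some surplus topic. Topics with different labels stay a constant distance apart, which excludes relabelings. This is property 4. A path between two of the maxima crosses both rims, and $I/3000\ge N$. This gives property 3.

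The core topics are within $C\rho\le\eta$ of the true ones, and the surplus topics are within $3\eta/4$ of the targets.

*All targets at once.* The tuples of targets bounded by $1/\lambda$ have an $\eta/4$-net of size $C^N$. A union bound over the net fails with probability at most $C^Ne^{-cI}$. This is below $e^{-N}$ for large $L$, and property 1 follows for every choice of targets. ∎

## S6. Proof of Theorem 2

Apply Theorem 1, in Setting B, to the English documents, and take any of the resulting local maxima. Treat English and the $G$ groups as blocks, and give each block a total weight equal to its fraction of the documents. For English, use the chosen maximum. For each other block, use one topic equal to its empirical word distribution. Call the result $\hat\theta$.

Suppose first that every topic is supported on its own block. The likelihood then factorizes into a term for the block weights, the English likelihood, and one term for each group. So $\hat\theta$ is a local maximum among such parameters.

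Now let $\theta$ be any parameter near $\hat\theta$. Let $\ell_k$ be the mass that topic $k$ puts outside its block, and let $\ell=\max_k\ell_k$. Define $\theta'$ by conditioning each topic on its block and using the weights $\alpha_k(1-\ell_k)^L/Z$, where $Z=\sum_k\alpha_k(1-\ell_k)^L$. Then $\theta'$ is also near $\hat\theta$.

In this paragraph, constants may depend on the corpus and on $\hat\theta$. All weights are positive, so $Z\le1-c\ell$. Every document $x$ of the corpus lies in one block, and a topic of another block gives it probability at most $\ell^L$. Since $P_{\theta'}(x)$ is bounded below near $\hat\theta$,

$$P_\theta(x)\le ZP_{\theta'}(x)+C\ell^L\le P_{\theta'}(x)$$

for small $\ell$. Thus $\hat\theta$ is a local maximum in the full parameter space. Distinct English maxima give distinct $\hat\theta$, up to relabeling. ∎
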